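# A DIRECT PROOF OF THE CONVERGENCE OF PROGRESSIVE DECOUPLING UNDER ELICITABLE MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rockafellar's convergence theorem for the progressive decoupling algorithm concerns a solvable linkage problem in Hilbert space. It gives weak convergence from any starting point when maximal monotonicity is elicited globally, weak convergence from nearby starting points when it is elicited locally at a solution, and a further estimate when the monotonicity is strong. Here all three parts are obtained from one inequality, written in a weighted inner product, and a one-point extension property that is proved in a few lines. No partial inverse or maximal monotone extension is constructed, and no theorem about monotone mappings or the proximal point algorithm is assumed. A misplaced neighborhood in the printed local statement is corrected.

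**Keywords:** *linkage problems, progressive decoupling, elicitable monotonicity, local maximal monotonicity, strong monotonicity, weak convergence*

## 1 Introduction

The progressive decoupling algorithm of Rockafellar [12] solves a problem with a subspace constraint through subproblems from which that constraint is absent. Its convergence is established in [12, Theorem 1] by a chain of reductions. The problem is transferred to a partial inverse in the sense of Spingarn [14], and the variables are rescaled. In the local case, following Pennanen [10], a piece of the graph is enlarged to a maximal monotone mapping, which calls for Zorn's lemma. The theory of the proximal point algorithm [11], itself resting on Minty's theorem [8], is then invoked. The estimate under strong monotonicity takes a separate calculation.

Later treatments widen the scope but keep the route through a proximal point method. This is so for the variable-metric version in [13], for the finite-dimensional analysis of Evens, Latafat and Patrinos [3] under weaker monotonicity assumptions, and for the semidefinite version of Li, Rockafellar and Sun [6]. Closest in spirit to this note is Svaiter's direct proof [15] for the Douglas-Rachford method. It treats globally maximal monotone mappings and takes Minty's theorem, Opial's lemma and a weak closedness result as given. It does not address localization or strong monotonicity.

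Our purpose is to prove the whole theorem by one short argument. Beyond completeness and inner product algebra, we use only that bounded sequences in a Hilbert space have weakly convergent subsequences and that closed balls are weakly closed.

Let $S$ be a closed subspace of a real Hilbert space $H$, and write $P$ and $P^\perp$ for the orthogonal projections onto $S$ and $S^\perp$. For a set-valued mapping $T:H\rightrightarrows H$, the *linkage problem* is to

$$\text{find } \bar x\in S \text{ and } \bar y\in S^\perp \text{ with } \bar y\in T(\bar x). \tag{1.1}$$

A mapping $A:H\rightrightarrows H$ is *monotone in* a set $N\subset H\times H$ if

$$\langle u-u',v-v'\rangle\ \ge\ \sigma\|u-u'\|^2\quad\text{for all }(u,v),(u',v')\in N\cap\operatorname{gph}A \tag{1.2}$$

holds with $\sigma=0$. It is *maximal monotone in* $N$ if, in addition, no further pair from $N$ can be added to its graph without destroying that property. The monotonicity is *strong with modulus* $\sigma$ if (1.2) holds with $\sigma>0$.

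**Definition 1: elicitation** [12]. *Let $e\ge0$ and $A=T+eP^\perp$. Maximal monotonicity is elicited globally at level $e$ if $A$ is maximal monotone in $N=H\times H$. It is elicited locally at a solution $(\tilde x,\tilde y)$ to (1.1) if $A$ is maximal monotone in some neighborhood $N$ of $(\tilde x,\tilde y)$.*

**Progressive Decoupling Algorithm** [12]. *Fix $r>e$. Given $x^\nu\in S$ and $y^\nu\in S^\perp$, find $\widehat x^\nu\in H$ satisfying*

$$0\in T(\widehat x^\nu)-y^\nu+r(\widehat x^\nu-x^\nu), \tag{1.3}$$

*and update by*

$$x^{\nu+1}=P\widehat x^\nu,\qquad y^{\nu+1}=y^\nu-(r-e)P^\perp\widehat x^\nu. \tag{1.4}$$

Progress is measured on $S\times S^\perp$ in the norm given by

$$\|(x,y)\|_{r,e}^2=\|x\|^2+\frac{1}{r(r-e)}\|y\|^2 .$$

**Theorem 1: convergence.** *Let $r>e\ge0$, and let $(\tilde x,\tilde y)$ solve (1.1).*

(a) *Suppose maximal monotonicity is elicited globally at level $e$. Then, for any $x^0\in S$ and $y^0\in S^\perp$, every subproblem (1.3) has exactly one solution. The pairs $(x^\nu,y^\nu)$ converge weakly to a solution $(\bar x,\bar y)$ to (1.1), and*

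$$\|(x^{\nu+1},y^{\nu+1})-(\bar x,\bar y)\|_{r,e}\le\|(x^\nu,y^\nu)-(\bar x,\bar y)\|_{r,e}\quad\text{for all }\nu. \tag{1.5}$$

(b) *Suppose it is elicited locally at $(\tilde x,\tilde y)$ at level $e$. Then there are arbitrarily small neighborhoods $W$ of $\tilde x+\tilde y$ and $U$ of $\tilde x$ such that, whenever $x^\nu+y^\nu\in W$, subproblem (1.3) has exactly one solution $\widehat x^\nu$ in $U$. This is also the one and only solution in $H$ whose update satisfies $x^{\nu+1}+y^{\nu+1}\in W$. If $x^0+y^0\in W$ and this solution is taken at every step, the pairs $(x^\nu,y^\nu)$ converge weakly to a solution $(\bar x,\bar y)$ to (1.1), and (1.5) holds.*

(c) *Suppose, in (a) or (b), that the monotonicity in $N$ is strong with modulus $\sigma>0$. Then every solution to (1.1) in $N$ has first component $\tilde x$, and in particular $\bar x=\tilde x$. Moreover, for all $\nu$,*

$$\|x^{\nu+1}-\bar x\|\le\|(x^{\nu+1},y^{\nu+1})-(\bar x,y^\nu)\|_{r,e}\le\frac{r}{r+\sigma}\|(x^\nu,y^\nu)-(\bar x,\bar y)\|_{r,e}. \tag{1.6}$$

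This is [12, Theorem 1] with one correction of wording. The printed part (b) places $\widehat x^\nu$ itself in $W$, although that vector lies near $\tilde x$ rather than near $\tilde x+\tilde y$. What the proof in [12] delivers, through its Theorem 2, is a unique solution whose *update* lies in $W$. That assertion is included in (b) above. The literal wording can fail.

**Example: the need for two neighborhoods.** Take $H=\mathbb R$, $S=\{0\}$, $e=0$, $r=1$ and $T(x)=2\exp(x)-x$. Since $T$ is continuous and increasing near $0$, maximal monotonicity is elicited locally at the solution $(0,2)$. Subproblem (1.3) reads $2\exp(\widehat x^\nu)=y^\nu$. A neighborhood $W$ of $2$ that contained a solution $\widehat x^\nu$ for every $y^\nu\in W$ would contain $0$. But for $y^\nu=0$ there is no solution.

The idea of our proof is to put a weighted inner product on the space in which the subproblem is solved. The middle term of (1.6) then becomes the distance from $\widehat x^\nu$ to $\bar x$. A single bound on such distances keeps the subproblem inside $N$, makes its solution unique, and yields (1.6).

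The individual devices are classical, and the contribution here is their arrangement. In the weighted inner product, the iteration is Spingarn's, which is an instance of the Douglas-Rachford method [2]; a scaled form appears in [7]. The exchange of components in (2.4) below is Spingarn's observation [14]. The factor $r/(r+\sigma)$ is the familiar one for the resolvent of a strongly monotone mapping [11], and the argument with two cluster points is Opial's [9].

## 2 Direct justification of convergence

We begin with the fact that supplies solutions to the subproblems. It is a form of the extension principle of Minty [8] and of Debrunner and Flor [1], which descends from Kirszbraun's theorem [5]. The proof combines the averaging calculation customary in that subject with the usual argument for the existence of nearest points in convex sets.

**Theorem 2: one-point extension.** *In a real Hilbert space with inner product $[\cdot,\cdot]$ and norm $|\cdot|$, consider any nonempty family of pairs $(z_i,u_i)$ with*

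$$[u_i-u_j,\ (z_i-z_j)-(u_i-u_j)]\ge0\quad\text{for all } i,j.$$

*Then for every $z$ there exists $u$ such that $[u-u_i,\ (z-z_i)-(u-u_i)]\ge0$ for all $i$.*

**Proof.** Put $c_i=z-z_i+u_i$ and $f_i(u)=[u-u_i,u-c_i]$. The hypothesis says that $[u_i-u_j,c_i-c_j]\le0$, and we seek a point where every $f_i$ is nonpositive.

Each finite convex combination $f=\sum_i\lambda_if_i$ has the form $f(u)=|u-m_f|^2+\mu_f$. At the point $a=\sum_i\lambda_iu_i$ we find

$$\mu_f\le f(a)=\sum\nolimits_i\lambda_i[u_i-a,c_i]=\tfrac12\sum\nolimits_{i,j}\lambda_i\lambda_j[u_i-u_j,c_i-c_j]\le0 .$$

Hence $\mu=\sup_f\mu_f\le0$. For two such combinations $f,g$ and $0<t<1$, the minimum value of $(1-t)f+tg$ is

$$(1-t)\mu_f+t\mu_g+t(1-t)|m_f-m_g|^2\ \le\ \mu. \tag{2.1}$$

Let $f$ run through a sequence with $\mu_f\to\mu$. By (2.1) with $t=\frac12$, the points $m_f$ form a Cauchy sequence. Call its limit $u$. Passing to the limit in (2.1) with $g$ and $t$ fixed gives $\mu_g+(1-t)|u-m_g|^2\le\mu$. Letting $t\to0$, we get $g(u)\le\mu\le0$ for every $g$, and so for every $f_i$. □

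Next we introduce the weighted inner product. On $H$ let

$$Q=I-\frac er P^\perp,\qquad [a,b]=\langle Qa,b\rangle,\qquad |a|^2=\|Pa\|^2+\frac{r-e}{r}\|P^\perp a\|^2\le\|a\|^2 .$$

Because $r>e$, the norm $|\cdot|$ is equivalent to $\|\cdot\|$ and has the same weak topology. The subspaces $S$ and $S^\perp$ remain orthogonal. We represent a pair $(x,y)\in S\times S^\perp$ by the vector

$$z=x+\frac{y}{r-e},\qquad\text{for which}\quad |z|=\|(x,y)\|_{r,e}\quad\text{and}\quad rQz=rx+y. \tag{2.2}$$

In the same way $z^\nu$ represents $(x^\nu,y^\nu)$ and $\tilde z$ represents $(\tilde x,\tilde y)$.

Since $A+rQ=T+rI$, the rules (1.3) and (1.4) for $z=z^\nu$, $u=\widehat x^\nu$ and $z^+=z^{\nu+1}$ become

$$rQ(z-u)\in A(u),\qquad z^+=Pu+P^\perp(z-u). \tag{2.3}$$

Note that $z^+=z$ exactly when $u=x$, and then the inclusion reads $y\in T(x)$. Steps that leave $z$ unchanged thus correspond to solutions to (1.1).

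The mapping $L(z,u)=(u,\,rQ(z-u))$ is a continuous linear bijection of $H\times H$. The steps that take place within $N$ form the set

$$\Gamma=\{(z,u)\mid L(z,u)\in N\cap\operatorname{gph}A\}.$$

**Theorem 3: comparison of two steps.** *Suppose (1.2) holds with $\sigma\ge0$. For two elements of $\Gamma$, let $\Delta z$, $\Delta u$ and $\Delta z^+$ be the differences of their vectors $z$, $u$ and $z^+$. Then*

$$[\Delta z^+,\Delta z-\Delta z^+]=[\Delta u,\Delta z-\Delta u]\ \ge\ \frac\sigma r|\Delta u|^2, \tag{2.4}$$

*and consequently*

$$|\Delta z^+|^2+|\Delta z-\Delta z^+|^2\le|\Delta z|^2,\qquad |\Delta u|\le\frac{r}{r+\sigma}|\Delta z|. \tag{2.5}$$

**Proof.** By (2.3), the vectors $\Delta z^+$ and $\Delta z-\Delta z^+$ arise from $\Delta u$ and $\Delta z-\Delta u$ by exchanging their components in $S^\perp$. This leaves their inner product unchanged. The inequality in (2.4) is (1.2) divided by $r$, combined with $\|\Delta u\|\ge|\Delta u|$.

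Expanding $|\Delta z^++(\Delta z-\Delta z^+)|^2$ gives the first part of (2.5). The second follows from $(1+\sigma/r)|\Delta u|^2\le[\Delta u,\Delta z]\le|\Delta u|\,|\Delta z|$. □

The global and local cases can now be treated together.

**Proof of Theorem 1.** Take $\sigma=0$ except in part (c). Since $L(\tilde z,\tilde x)=(\tilde x,\tilde y)$, we have $(\tilde z,\tilde x)\in\Gamma$. In case (a) let $D=U=H$. In case (b) let

$$D=\{z: |z-\tilde z|\le\delta\},\qquad U=\{u: |u-\tilde x|\le3\delta\},$$

with any $\delta>0$ small enough that $L(D\times U)\subset N$. Let $W$ consist of the sums $x+y$ whose representative (2.2) lies in $D$. It is a neighborhood of $\tilde x+\tilde y$.

*Existence and uniqueness of the steps.* Fix $z\in D$. By (2.4), Theorem 2 applies to $\Gamma$ and provides $u$ with

$$[u-u',\,(z-z')-(u-u')]\ge0\quad\text{for all }(z',u')\in\Gamma. \tag{2.6}$$

Taking $(z',u')=(\tilde z,\tilde x)$ shows that $|u-\tilde x|\le|z-\tilde z|$. Hence $u\in U$ and $L(z,u)\in N$. But (2.6) says that $L(z,u)$ can be added to $N\cap\operatorname{gph}A$ without destroying monotonicity. Maximality therefore gives $(z,u)\in\Gamma$, so $u$ solves the subproblem at $z$. Comparison with $(\tilde z,\tilde x)$ in (2.5) yields $|z^+-\tilde z|\le|z-\tilde z|$, so that $z^+\in D$.

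Any solution $u'\in U$ to the same subproblem has $(z,u')\in\Gamma$, and then $u'=u$ by (2.5) with $\Delta z=0$. Any solution $u'\in H$ whose update $w$ lies in $D$ belongs to $U$, because (2.3) gives

$$u'-\tilde x=P(w-\tilde z)+P^\perp(z-w),$$

which in case (b) has norm at most $3\delta$. This proves all the claims about the subproblems. We now have a mapping $z\mapsto z^+$ of $D$ into itself. It fixes $\tilde z$, and each of its fixed points represents a solution to (1.1) lying in $N$.

*Convergence.* Let $z^0\in D$. For any fixed point $p\in D$, (2.5) gives

$$|z^{\nu+1}-p|^2+|z^\nu-z^{\nu+1}|^2\le|z^\nu-p|^2. \tag{2.7}$$

Thus $|z^\nu-p|$ converges. Taking $p=\tilde z$, we see that the sequence $z^\nu$ is bounded and $|z^\nu-z^{\nu+1}|\to0$.

Let $q$ be the weak limit of a subsequence. Then $q\in D$, and comparing the steps at $z^\nu$ and $q$ in (2.4) gives

$$[z^{\nu+1}-q^+,\ (z^\nu-z^{\nu+1})-(q-q^+)]\ge0 .$$

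Along the subsequence the left side tends to $-|q-q^+|^2$, so $q$ is a fixed point. If $q'$ is another such limit, the numbers

$$2[z^\nu,q-q']=|z^\nu-q'|^2-|z^\nu-q|^2+|q|^2-|q'|^2$$

converge. Evaluating their limit along the two subsequences gives $[q,q-q']=[q',q-q']$, that is, $q=q'$. The whole sequence therefore converges weakly to a fixed point $\bar z$, which represents a solution $(\bar x,\bar y)\in N$. Inequality (1.5) follows from (2.7) with $p=\bar z$. This completes (a) and (b).

*Strong monotonicity.* For any solution $(x,y)\in N$, (1.2) gives $\sigma\|x-\tilde x\|^2\le\langle x-\tilde x,y-\tilde y\rangle=0$, so $x=\tilde x$. Finally, (2.5) for the steps $(z^\nu,\widehat x^\nu)$ and $(\bar z,\bar x)$ reads

$$|\widehat x^\nu-\bar x|\le\frac{r}{r+\sigma}|z^\nu-\bar z| .$$

By (1.4), $\widehat x^\nu-\bar x=(x^{\nu+1}-\bar x)-(r-e)^{-1}(y^{\nu+1}-y^\nu)$. In view of (2.2), the last display is then the second inequality in (1.6). The first is immediate from the definition of $\|\cdot\|_{r,e}$. □

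**Remark on conventions.** Local maximality has been defined in more than one way; see [4] for a comparison. The proof covers the variants as well.

Suppose $A$ is only assumed to agree with a globally maximal monotone mapping on a neighborhood of $(\tilde x,\tilde y)$. Then run the argument for that mapping, with $\delta$ so small that $L(D\times U)$ lies in the neighborhood. Shrinking $\delta$ likewise handles (c) when strong monotonicity is known only on a neighborhood smaller than $N$, with the first component of solutions then being unique in that smaller neighborhood.

Suppose instead that maximality in (c) is understood only among mappings satisfying (1.2) with the given $\sigma$. Put $R=Q+(\sigma/r)I$, and apply Theorem 2 in the inner product $\langle R\,\cdot,\cdot\rangle$ with every $z$ replaced by $R^{-1}Qz$. This produces (2.6) with $(\sigma/r)\|u-u'\|^2$ on the right, which is what that form of maximality requires. Nothing else changes.
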